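\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\Infl}{\operatorname{Infl}}
\newcommand{\eps}{\epsilon}

\title{Near Optimal Efficiency in Large Exchange Economies\\ with Normal Goods and Uncertain Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walrasian equilibria are efficient, provided that traders accept prices rather than try to move them. We ask whether uncertainty about supplies justifies this behavior in large exchange economies, where equilibria need not be unique and goods need not be substitutes. Our economies have $N$ traders of comparable size with convex monotone preferences, and a fixed number $m$ of divisible goods. A supply shock, spread over a cube of side $\sigma\le 1$ per capita, is shared among the traders in fixed proportions.
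\begin{itemize}
\item Normal goods: We give a randomized rule that always selects an exact Walrasian equilibrium. If reported demands do not fall as wealth rises, then one trader can move the prices by only $O(\sigma^{1-m}N^{-\gamma})$ in expectation, where $\gamma=\gamma(m)>0$. For fixed $\sigma$ and bounded concave utilities, the Price of Anarchy, measured by ex post Pareto improvements, therefore tends to 1. If prices are also bounded away from zero, then for all nonnegative concave utilities the relative gain from misreporting is $O(\log L/L)$, where $L=N\sigma^{m-1}$, and the Price of Anarchy tends to 1 as $L$ grows.
\item Lower bounds: For $m\ge3$, under every rule that selects Walrasian equilibria, a trader can gain a constant factor in some economy with normal goods whenever $N$ is large and $L$ is below a small constant. If the other traders' demands need not be normal, this is so for every distribution of the shock. With two goods, normality is not needed.
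\end{itemize}
\end{abstract}

\section{Introduction}

Why should a trader in a large economy take prices as given? The usual reply is that she is too small to change them. But size alone does not settle the matter. Suppose that everyone has utility $\min\{x_1,x_2\}$ for two goods, that half of the traders own the bundle $(2,1)$, and that the other half own $(1,2)$. Every price vector clears this market. If one trader declares a slightly greater need for the first good, the second good becomes free, however many traders there are.

The example rests on an exact balance between two supplies, so one may hope that a little uncertainty removes it. Cole and Tao~\cite{CT}, following Swinkels~\cite{Sw}, proved such a result for large auctions with quasi-linear, gross substitutes bidders: with uncertain supplies, the Price of Anarchy (PoA) of the Walrasian mechanism tends to 1. They reached the same conclusion, without uncertainty, for large Fisher markets with homogeneous gross substitutes utilities.

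In both of those settings equilibria solve a convex program, and prices respond monotonically to changes in the market. As Cole and Tao point out, the classical question concerns the much wider class of exchange economies. There both properties fail. An economy may have several separated equilibria, these may appear and vanish as the reports vary, and in general no choice among them is continuous.

This paper asks whether uncertain supplies lead to price-taking in exchange economies too. The answer turns on income effects rather than on substitution.

\paragraph{Normal Goods}
Goods are normal for a trader if she buys no less of any of them when her wealth rises. This holds for all homogeneous utilities, including Leontief and CES utilities, and for all additively separable concave utilities. It allows complements and multiple equilibria, and it requires no smoothness.

Our main result is a rule for selecting an exact Walrasian equilibrium under which, for every profile of normal reports by the others, a single trader has vanishing expected influence on prices. The traders must be of comparable size, the number $m$ of goods is fixed, and the supplies are perturbed by a random shock of size $\sigma$ per capita. If concave utilities are bounded, or if prices stay away from zero, it follows that the PoA tends to 1. This covers Bayes-Nash equilibria with correlated types and coarse correlated equilibria. When prices stay away from zero, the influence of one of the $N$ traders is $O(\log L/L)$, where $L=N\sigma^{m-1}$.

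Some care in the selection is needed, since a rule that is free to choose among equilibria could respond to any change of report by jumping to a distant one. Our rule repeatedly bisects the price simplex along a randomly shifted grid, and keeps a cell in which the signed count of equilibria is positive.

\paragraph{Lower Bounds}
With three or more goods, both normality and the largeness of $L$ are needed for the incentive guarantee, whatever the selection rule. If $L$ is below a constant, income effects can amplify one trader's report from one market to the next until it changes a price by a constant. So the critical size of the shock is of order $N^{-1/(m-1)}$. Without normality, the same amplification defeats every distribution of the shock. In contrast, with two goods, convex monotone preferences suffice. The lower bounds concern the gain from misreporting; we do not prove lower bounds on the PoA.

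\paragraph{Roadmap}
Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:results} states the theorems. The results for normal goods are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Two remaining proofs are in the appendix.

\subsection{Related Work}

The closest work is~\cite{CT}. From it we take the worst-case formulation with random supplies, and the plan of bounding a trader's influence on prices and then considering a truthful deviation. Feldman et al.~\cite{FILRS} gave a general smoothness framework for large games, and applied it to auctions with uncertain demand or supply. Our theorems do not subsume those of~\cite{CT}: their auctions have indivisible goods, and their Fisher market bound needs no uncertainty and depends only linearly on $m$.

For exchange economies, Roberts and Postlewaite~\cite{RP} showed that the gain from manipulation vanishes under replication, and along sequences that converge to an economy at which the equilibrium price correspondence is continuous. Otani and Sicilian~\cite{OS} showed that non-competitive equilibria of the reporting game can survive replication. Jackson and Manelli~\cite{JM} obtained convergence to competitive allocations under regularity conditions on the reported economies. Such conditions concern the aggregate of strategically chosen reports. Normality, by contrast, can be imposed on each report separately, and our bounds are uniform over the resulting profiles.

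Other work relies on randomness in the reports. Al-Najjar and Smorodinsky~\cite{AS} proved approximate efficiency when, among other conditions, traders are truthful with positive probability. Our efficiency measure is a multiplicative version of theirs. Azevedo and Budish~\cite{AB} assume a finite type space and independent reports with full support. C\'ordoba and Hammond~\cite{CH} and Kovalenkov~\cite{Ko} obtain incentive guarantees by giving up exactly Walrasian outcomes. Mas-Colell and Nachbar~\cite{MN} studied continuous random selections of equilibria for generic families of smooth economies. Recently, Nguyen~\cite{Ng} gave conditions on supply that ensure truthfulness against all reports in random assignment.

The incentive ratio was introduced by Chen, Deng and Zhang~\cite{CDZ} for Fisher markets. Polak~\cite{Po} showed that it is unbounded in small exchange economies.

Several of our tools are borrowed. The change of variables in Lemma~\ref{lem:minty} adapts Minty's parametrization of monotone operators~\cite{Mi}. That bounded income effects make demand better behaved goes back at least to Rader~\cite{Ra}. Bisection guided by topological degree is a known root-finding method~\cite{Ke}, and randomly shifted grids are standard in geometric algorithms~\cite{Ar}. Lemma~\ref{lem:debreu} is a version of Debreu's construction of excess demands~\cite{De}, with a utility function in the style of Afriat~\cite{Af}.

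\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions for Large Exchange Economies}

There are $m\ge2$ divisible goods. Prices lie in the simplex $\Delta=\{p\ge0:\sum_jp_j=1\}$. We write $\one$ for the all-ones vector, $\be_j$ for the $j$th unit vector, $|\cdot|$ for the Euclidean norm, and $\Pi$ for the orthogonal projection onto $\one^\perp$.

\begin{definition}
An \emph{economy} with parameters $B\ge1$ and $\sigma\in(0,1]$ has $N$ traders. Trader $i$ has a base endowment $\omega_i\in[1,B]^m$ and an exposure $\xi_i\in[0,B]$, where $\sum_i\xi_i=N$. A random \emph{shock} $s\in[0,\sigma]^m$ has density at most $B\sigma^{-m}$. Trader $i$ owns $\omega_i+\xi_is$, so the total supply is $\Omega(s)=\sum_i\omega_i+Ns$. The \emph{largeness} of the economy is $L=N\sigma^{m-1}$.
\end{definition}

The wealth of trader $i$ is $w_i(p,s)=p\cdot(\omega_i+\xi_is)$. It lies in $[1,2B]$, and the supply of each good is at most $2BN$. Fisher markets with comparable budgets are the case $\omega_i=\xi_i\omega$ for a common vector $\omega$.

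\begin{definition}
A \emph{bid} is a continuous, quasi-concave, nondecreasing function $b:\R_+^m\to\R$ with $b(x+t\one)>b(x)$ for all $t>0$. Its \emph{demand} $D_b(p,w)$ is the set of maximizers of $b$ over $\{x\ge0:p\cdot x\le w\}$. The bid is \emph{normal} if, whenever $x\in D_b(p,w)$ and $0\le w'\le w$, there is an $x'\in D_b(p,w')$ with $x'\le x$.
\end{definition}

Note that every bundle in $D_b(p,w)$ costs exactly $w$.

\begin{definition}
A \emph{Walrasian equilibrium} for bids $b_1,\dots,b_N$ and shock $s$ consists of $p\in\Delta$ and bundles $x_i\in D_{b_i}(p,w_i(p,s))$ with $\sum_ix_i\le\Omega(s)$. A \emph{Walrasian mechanism} is a possibly randomized rule that maps the endowments, bids and shock to a Walrasian equilibrium.
\end{definition}

Endowments and exposures are public, and bids are submitted before the shock is drawn. Fix the bids $b_{-i}$ of the traders other than $i$, the shock, and the mechanism's random choices. The \emph{influence} of trader $i$ is
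\[
\Infl_i=\sup_{b_i,b_i'}\|p(b_i,b_{-i})-p(b_i',b_{-i})\|_\infty ,
\]
where $p(\cdot)$ denotes the selected prices and the supremum is over all bids, normal or not.\footnote{Mechanisms and strategies are taken to be measurable. Our bounds on $\E[\Infl_i]$ are proved by bounding $\Infl_i$ by a measurable function.}

\begin{definition}
Given $b_{-i}$, a price vector $p$ is \emph{reachable} for trader $i$ at shock $s$ if there are bundles $x_h\in D_{b_h}(p,w_h(p,s))$, for $h\ne i$, whose \emph{residual} $y=\Omega(s)-\sum_{h\ne i}x_h$ is nonnegative. The set of reachable prices is denoted by $\Reach_i(s)$.
\end{definition}

The residual satisfies $p\cdot y=w_i(p,s)$. Whatever trader $i$ bids, all equilibrium prices lie in $\Reach_i(s)$.

\subsection{Incentives and Efficiency}

Each trader has a \emph{utility} $u_i$, by which we mean a bid that is concave and nonnegative. Given $b_{-i}$, her \emph{incentive ratio} is the supremum of her expected utility over all her bids, divided by her expected utility from bidding $u_i$.

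A \emph{bidding equilibrium} is a joint distribution of utilities and bids, independent of the shock and of the mechanism's random choices, under which no trader, knowing her own utility, gains in expectation by switching to her truthful bid. Provided that truthful bids are allowed, this includes Nash, Bayes-Nash and coarse correlated equilibria.

An exchange economy has no common scale for utilities, and it may have many truthful outcomes. We therefore compare an allocation $x$ with all allocations $y$ of the realized supply:
\[
\Eff(x)=\inf\Big\{c>0:\ \text{for some $y$ with $\textstyle\sum_iy_i\le\Omega(s)$,}\ \ c\,u_i(y_i)\ge u_i(x_i)\ \text{for all } i\Big\}.
\]
Thus $1/\Eff(x)$ is the largest factor by which all utilities can be raised at once. It equals 1 under truthful bidding. The PoA is the supremum of $1/\E[\Eff(x)]$ over the bidding equilibria under consideration.

\subsection{Topological Degree}

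We use the degree of a set-valued map. A zero of $F$ is a point $q$ with $0\in F(q)$.

\begin{fact}[Cellina and Lasota~\cite{CL}]\label{fact:deg}
Let $X$ be a finite-dimensional Euclidean space and let $F$ be an upper semicontinuous map from $X$ to nonempty compact convex subsets of $X$. For each bounded open $U$ with no zero of $F$ on its boundary there is an integer $\deg(F,U)$, with the following properties.
\begin{enumerate}[i.]
\item If $\deg(F,U)\ne0$, then $F$ has a zero in $U$. The identity has degree $1$ if $0\in U$.
\item If disjoint open sets $U_1,\dots,U_k\subseteq U$ contain all the zeros in $U$, then $\deg(F,U)=\sum_r\deg(F,U_r)$.
\item If $F'$ is another such map, and no map $(1-t)F+tF'$ with $0\le t\le1$ has a zero on the boundary of $U$, then $\deg(F,U)=\deg(F',U)$.
\end{enumerate}
\end{fact}

\section{Our Results}\label{sec:results}

We hold $m$ and $B$ fixed, and let $N$ and $\sigma$ vary. The notation $O(\cdot)$ hides factors that depend only on $m$, on $B$, and, when Assumption~\ref{ass:floor} is in force, on $\alpha$. In particular, the preferences may all be different and may change arbitrarily with $N$. In the upper bounds we suppose that $L\ge2$, and we put
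\[
\gamma=(2m+2)^{-(m+1)},\qquad \eps_0=\sigma^{1-m}N^{-\gamma},\qquad \eps_1=\frac{\log L}{L}.
\]

\subsection{Results for Normal Goods}

The sharper of our two rates uses the following assumption on a profile $b_{-i}$.

\begin{assumption}\label{ass:floor}
\emph{[Positive Prices]} There is a constant $\alpha>0$ such that $p_j\ge\alpha$ for every good $j$, every $s\in[0,\sigma]^m$ and every $p\in\Reach_i(s)$.
\end{assumption}

It holds, for instance, if each good attracts a constant fraction of the spending of a constant fraction of the traders. The mechanism in the next two theorems, \emph{Random Bisection}, is defined in Section~\ref{sec:mech}. It does not need to know $\sigma$ or the distribution of the shock.

\begin{theorem}\label{thm:price}
Random Bisection is a Walrasian mechanism. For every trader $i$ and every profile $b_{-i}$ of normal bids,
\[
\E[\Infl_i]=O(\eps_0).
\]
If $b_{-i}$ also satisfies Assumption~\ref{ass:floor}, then $\E[\Infl_i]=O(\eps_1)$.
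\end{theorem}

As the supremum over bids is inside the expectation, this bound applies even to a trader who learns the shock and the mechanism's random choices before she bids.

\begin{theorem}\label{thm:poa}
Under Random Bisection the following hold.
\begin{enumerate}[(a)]
\item If $b_{-i}$ is normal and satisfies Assumption~\ref{ass:floor}, then trader $i$'s incentive ratio is $1+O(\eps_1)$.
\item Consider a bidding equilibrium in which all bids are normal and every $b_{-i}$ satisfies Assumption~\ref{ass:floor} with the same $\alpha$. Then each trader's expected utility is at least $1-O(\eps_1)$ times the expected utility of her best affordable bundle at the realized prices, and
\[
\E[\Eff(x)]\ge1-O(\sqrt{\eps_1}).
\]
If the utilities are homogeneous of degree 1, then $\E[\Eff(x)]\ge1-O(\eps_1)$.
\item Consider a bidding equilibrium in which all bids are normal and all utilities satisfy $\sup u_i\le B\,u_i(\one)$. Then, without Assumption~\ref{ass:floor}, $\E[\Eff(x)]\ge1-O(\eps_0^{1/4})$.
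\end{enumerate}
\end{theorem}

So the PoA tends to 1 as $L\to\infty$ in case (b), and as $N\to\infty$ with $\sigma$ fixed in case (c). We make no claim that the mechanism runs in polynomial time.

\subsection{Lower Bounds and the Case of Two Goods}

\begin{theorem}\label{thm:lower}
For each $m\ge3$ there are constants $c,B,\alpha>0$ such that the following holds for all sufficiently large $N$. Take any $\sigma\in(0,1]$, any distribution of the shock on $[0,\sigma]^m$ (with or without a density), and any Walrasian mechanism.
\begin{enumerate}[(a)]
\item There are endowments, exposures, a trader $i$ with a normal utility, and bids $b_{-i}$ satisfying Assumption~\ref{ass:floor}, such that some normal misreport raises her expected utility by a factor of at least $1+c$.
\item If $N\sigma^{m-1}\le c$, then the bids $b_{-i}$ can be taken to be normal as well.
\end{enumerate}
\end{theorem}

Thus normality cannot be dropped from Theorem~\ref{thm:poa}(a), and the exponent $m-1$ in the definition of $L$ cannot be reduced. For example, fluctuations of order $\sqrt N$ in total supply correspond to $\sigma=N^{-1/2}$. These are too small to guarantee price-taking once there are four goods.

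The restriction to $m\ge3$ in part (a) is necessary.

\begin{theorem}\label{thm:two}
For $m=2$ there is a deterministic Walrasian mechanism with $\E[\Infl_i]=O(\log^2L/L)$ for all bids $b_{-i}$. For this mechanism, Theorem~\ref{thm:poa} holds without normality, with $\log^2L/L$ in place of $\eps_0$ and $\eps_1$.
\end{theorem}

\section{Large Economies with Normal Goods}\label{sec:upper}

The proof of Theorem~\ref{thm:price} has two parts. First, for a typical shock the reachable prices form a thin set, although this set may be scattered across the simplex. A randomly shifted grid is therefore likely to miss it. Second, when the grid misses it, trader $i$ cannot change the signed count of equilibria in any cell, and so she cannot change which cell is chosen. The first part is the following lemma.

\begin{lemma}\label{lem:cover}
Let $b_{-i}$ be normal. For each $s$, the set $\Reach_i(s)$ can be covered by finitely many sets whose diameters sum to at most $\lambda(s)$, where $\E[\lambda(s)]=O(\sigma^{1-m}N^{-2\gamma})$. Under Assumption~\ref{ass:floor}, one can take $\E[\lambda(s)]=O(1/L)$.
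\end{lemma}

\subsection{Random Bisection}\label{sec:mech}

Fix the bids and the shock. A trader's \emph{truncated demand} is her set of best affordable bundles in the box $[0,3BN]^m$. Let $Z(p)$ be the sum of the truncated demands, minus $\Omega(s)$. As wealth is positive, the maximum theorem shows that $Z$ is upper semicontinuous on $\Delta$, with nonempty compact convex values. For $q\in\one^\perp$, let $\pi(q)$ be the point of $\Delta$ nearest to $q$, and define
\[
F(q)=q-\Pi\big(\pi(q)+Z(\pi(q))\big),\qquad P=\{\pi(q):0\in F(q)\}.
\]
The values of $F(q)-q$ are bounded uniformly over $q$ and over all bids. Fix an open ball $U\subset\one^\perp$ around $0$ whose radius exceeds this bound.

Draw $\theta$ uniformly from $[0,1)^m$. The \emph{level $\ell$ grid} is the union of the hyperplanes $p_j\in\theta_j+2^{-\ell}\mathbb Z$. It contains the grids of lower levels, and it cuts $\R^m$ into open \emph{level $\ell$ cubes}. If $P$ misses this grid, the \emph{index} of such a cube $Q$ is $\deg(F,U\cap\pi^{-1}(Q))$.

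\begin{definition}
\emph{Random Bisection} starts with $Q=\R^m$ and considers $\ell=0,1,\dots,\lceil\log_2N\rceil$ in turn. If $P$ meets the level $\ell$ grid, it stops. Otherwise, it replaces $Q$ by the lexicographically first level $\ell$ cube inside $Q$ that has positive index. At the end, it outputs the lexicographically first point of $P\cap Q$, together with an equilibrium allocation at those prices.
\end{definition}

\begin{lemma}\label{lem:mech}
Random Bisection is well defined and outputs a Walrasian equilibrium. If $\ell\le\lceil\log_2N\rceil$ and $\Reach_i(s)$ misses the level $\ell$ grid, then the same level $\ell$ cube is chosen for every bid of trader $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
A set of diameter $\delta$ meets the level $\ell$ grid with probability at most $m2^\ell\delta$. So, given $s$, the cover from Lemma~\ref{lem:cover} meets this grid with probability at most $m2^\ell\lambda(s)$.

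Let $k\le\lceil\log_2N\rceil$. If the first grid that the cover meets has level $\ell\le k$, then $\Infl_i\le2^{1-\ell}$ by Lemma~\ref{lem:mech}. If it meets no grid of level at most $k$, then $\Infl_i\le2^{-k}$. Hence
\[
\E[\Infl_i]\le2m(k+1)\,\E[\lambda(s)]+2^{-k}.
\]
Take $k=\lceil\log_2N\rceil$ for the first bound and $k=\lceil\log_2L\rceil$ for the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
We first note that a truncated demand $x$ with $x\le2BN\cdot\one$ is a true demand. Otherwise some affordable $x'$ is strictly better, and after shrinking $x'$ slightly we may suppose that it leaves some wealth unspent. For small $t>0$ and still smaller $t'>0$, the bundle $x+t(x'-x)+t'\one$ is then affordable, lies in the box, and is strictly better than $x$. This is a contradiction.

Let $F$ and $F'$ correspond to two bids of trader $i$. Let $q$ be a zero of $(1-t)F+tF'$, and put $p=\pi(q)$. Then $\Pi(q-p)=\Pi z$ for some $z=\sum_hx_h-\Omega(s)$. Here $x_i\ge0$ is affordable and, by convexity, $x_h$ is a truncated demand for each $h\ne i$. Since $p$ is the point of $\Delta$ nearest to $q$, and $\be_j-p\in\one^\perp$,
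\[
z_j-p\cdot z=z\cdot(\be_j-p)=(q-p)\cdot(\be_j-p)\le0 .
\]
The budget constraints give $p\cdot z\le0$, so $z\le0$. Thus the bundles $x_h$ with $h\ne i$ are true demands, and $p\in\Reach_i(s)$. When $t=0$, the bundle $x_i$ is a true demand too. So every point of $P$ is an equilibrium price vector.

The straight-line homotopy from $F$ to the identity has no zero on the boundary of $U$, so $\deg(F,U)=1$. By Fact~\ref{fact:deg}(ii), at each step the indices of the cubes inside $Q$ have a positive sum, and hence one of them is positive. By Fact~\ref{fact:deg}(i), the final set $P\cap Q$ is nonempty. It is compact, because $P$ is compact and misses the boundary of $Q$. So the output is well defined.

Finally, suppose that $\Reach_i(s)$ misses the level $\ell$ grid. Then the mechanism does not stop at any level up to $\ell$, under either bid. For a cube $Q$ of level at most $\ell$, no map $(1-t)F+tF'$ has a zero on the boundary of $U\cap\pi^{-1}(Q)$. By Fact~\ref{fact:deg}(iii), $Q$ has the same index under both bids. The choices up to level $\ell$ therefore agree.
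\end{proof}

\subsection{Covering the Reachable Prices}

Lemma~\ref{lem:cover} follows from two further lemmas. The first says that normal demands obey the law of demand up to a quadratic error.

\begin{lemma}\label{lem:law}
Let $b_{-i}$ be normal, $p\in\Reach_i(s)$ and $p'\in\Reach_i(s')$. Let $0\le\tau<\nu\le1$, and let $J$ be a set of goods such that $p_j,p_j'\ge\nu$ for $j\in J$ and $p_j,p_j'\le\tau$ for $j\notin J$. Then
\[
(p-p')\cdot(s-s')\le O(1/\nu)\Big(|p-p'|^2+(p\cdot s-p'\cdot s')^2+N^{-2}+\tau\Big).
\]
\end{lemma}

The second says that a set of price-shock pairs obeying such an inequality has, in effect, bounded area.

\begin{lemma}\label{lem:minty}
Let $1\le k\le m$, $K\ge1$ and $0<\rho\le\sigma$. Let $G$ be a set of pairs $(p,s)$, with $p$ in the simplex of $\R^k$ and $s\in[0,\sigma]^k$, any two of which satisfy
\[
(p-p')\cdot(s-s')\le K\big(|p-p'|^2+(p\cdot s-p'\cdot s')^2+\rho^2\big).
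\]
Then $G$ can be split into $O(\sigma\rho^{-k})$ pieces, in each of which $|p-p'|\le2\rho$ and $|s-s'|=O(K\rho)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix a set $J$ of $k\ge1$ goods and numbers $0\le\tau<\nu\le1$ with $\tau\le1/(2m)$. Put $\rho=\max\{\sqrt\tau,1/N\}$. Consider the reachable prices that are at least $\nu$ on $J$ and at most $\tau$ elsewhere. We claim that they have a cover of expected total diameter
\begin{equation}\label{eq:class}
O(\nu^{-m}\rho\,\sigma^{1-m}).
\end{equation}
If $\rho>\sigma$, the single set $\Delta$ will do. Otherwise, replace each pair $(p,s)$ with $p\in\Reach_i(s)$ of this kind by $(p_J/\|p_J\|_1,\ s_J)$, where the subscript denotes restriction to $J$. This moves the price vector by $O(\tau)$, so it changes each term in Lemma~\ref{lem:law} by $O(\tau)$. The new pairs therefore satisfy the hypothesis of Lemma~\ref{lem:minty} with $K=O(1/\nu)$.

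In each resulting piece, the original prices form a set of diameter $O(\rho+\tau)=O(\rho)$, and the vectors $s_J$ lie in a ball of radius $O(K\rho)$. Given the shock, we include the price set in the cover when $s_J$ lies in the corresponding ball. As $s_J$ has density at most $B\sigma^{-k}$, the expected total diameter is
\[
O(\sigma\rho^{-k})\cdot O\big((K\rho/\sigma)^k\big)\cdot O(\rho)=O(K^k\rho\,\sigma^{1-k}).
\]
This proves~\eqref{eq:class}.

Under Assumption~\ref{ass:floor}, let $J$ contain all the goods, and take $\nu=\alpha$ and $\tau=0$. Then~\eqref{eq:class} is $O(1/L)$.

In general, let $\nu_1=N^{-2\gamma}$ and $\nu_{r+1}=\nu_r^{2m+2}$, so that $\nu_{m+2}=N^{-2}$. We may suppose that $\nu_1\le1/(2m)$, since otherwise $N=O(1)$ and the bound is trivial. For any $p\in\Delta$, one of the $m+1$ intervals $(\nu_{r+1},\nu_r)$, $1\le r\le m+1$, contains no coordinate of $p$. Then $p$ belongs to the class with $\nu=\nu_r$, $\tau=\nu_{r+1}$ and $J=\{j:p_j\ge\nu_r\}\neq\emptyset$. For this class $\rho=\nu_r^{m+1}$, so~\eqref{eq:class} is $O(\nu_1\sigma^{1-m})$. Summing over the at most $(m+1)2^m$ classes completes the proof.
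\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Write $v=p-p'$ and $t=p\cdot s-p'\cdot s'$. If a vector $z\ge0$ costs at most $c$ at one of the two price vectors, then $\sum_{j\in J}z_j\le c/\nu$. Hence
\begin{equation}\label{eq:cost}
|v\cdot z|\le|v|\,c/\nu+\tau\|z\|_1 .
\end{equation}

Consider a trader $h\ne i$. Let $x$ and $x'$ be her bundles in the definition of reachability, and let $M_h=\|x\|_1+\|x'\|_1$, which is at least 1. We claim that
\begin{equation}\label{eq:single}
v\cdot(x-x')\le O(M_h)\Big(\frac{|v|(|v|+|t|)}{\nu}+\tau\Big).
\end{equation}
If $p\cdot x'>p\cdot x$ and $p'\cdot x>p'\cdot x'$, the left side is negative. So by symmetry we may suppose that $p\cdot x'\le p\cdot x$.

By normality there is a bundle $\tilde x\le x$ demanded at prices $p$ and wealth $p\cdot x'$. It is at least as good as $x'$. It follows that $p'\cdot\tilde x\ge p'\cdot x'$, for otherwise adding a small multiple of $\one$ to $\tilde x$ would give a bundle affordable at $p'$ and better than $x'$. As $p\cdot\tilde x=p\cdot x'$, we obtain $v\cdot(\tilde x-x')\le0$. The remaining vector $z=x-\tilde x$ satisfies $0\le z\le x$, and
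\[
p\cdot z=w_h(p,s)-w_h(p',s')-v\cdot x'=v\cdot(\omega_h-x')+\xi_ht\le O(M_h)(|v|+|t|).
\]
Now~\eqref{eq:cost} yields~\eqref{eq:single}.

The residuals $y$ and $y'$ cost at most $2B$ at their respective prices, and have $\ell_1$ norm at most $2mBN$. By~\eqref{eq:cost}, $v\cdot(y-y')\le O(|v|/\nu+N\tau)$. Moreover,
\[
N(s-s')=\sum_{h\ne i}(x_h-x_h')+(y-y')\qquad\text{and}\qquad\sum_{h\ne i}M_h\le4mBN .
\]
Adding the bounds and dividing by $N$ gives $v\cdot(s-s')\le O(1/\nu)\big(|v|^2+|v||t|+|v|/N+\tau\big)$. The lemma follows from the inequality $2ab\le a^2+b^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minty}]
In this proof $\one$ and $\Pi$ refer to $\R^k$. To each pair assign the coordinates
\[
T=p-\frac{\Pi s}{4K},\qquad t=p\cdot s .
\]
The vector $T$ lies in a bounded part of a $(k-1)$-dimensional hyperplane, and $t\in[0,\sigma]$. So $G$ splits into $O(\sigma\rho^{-k})$ pieces in each of which $|T-T'|\le\rho$ and $|t-t'|\le\rho$. For two pairs in one piece, since $p-p'$ is orthogonal to $\one$,
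\[
\rho^2\ge|T-T'|^2=|p-p'|^2-\frac{(p-p')\cdot(s-s')}{2K}+\frac{|\Pi(s-s')|^2}{16K^2}
\ge\frac{|p-p'|^2}{2}+\frac{|\Pi(s-s')|^2}{16K^2}-\rho^2 .
\]
Thus $|p-p'|\le2\rho$ and $|\Pi(s-s')|\le6K\rho$. Finally, write $s-s'=\Pi(s-s')+c\one$. Taking the inner product with $p$ gives $c=(t-t')-(p-p')\cdot s'-p\cdot\Pi(s-s')$, so $|c|=O(K\rho)$.
\end{proof}

\subsection{From Prices to Efficiency}

Scale the utilities so that $u_i(\one)=1$. This changes neither the incentive ratio nor $\Eff$. We will repeatedly use the inequality $u_i(tx)\ge t\,u_i(x)$ for $0\le t\le1$, which follows from concavity and nonnegativity.

For $k\ge m$, let $V_i^k(p)$ be the largest utility of a bundle that is affordable at $p$ and has $\ell_1$ norm at most $k$. Since $\one$ is affordable, $V_i^k(p)\ge1$. For an outcome $(p,x)$, put
\[
r_i=\big(V_i^k(p)-u_i(x_i)\big)^+,\qquad \bar r=\frac1N\sum_ir_i .
\]
We need an approximate form of the first welfare theorem.

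\begin{lemma}\label{lem:welfare}
$1-\Eff(x)=O(1/k+\sqrt{\bar r})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poa}]
Let $p'$ and $x_i'$ be the prices and trader $i$'s bundle when she switches to her truthful bid, with the same shock and grid. Put $\delta=(k+2mB)\|p-p'\|_\infty$. A bundle of $\ell_1$ norm at most $k$ that is affordable at $p$ exceeds her wealth at $p'$ by at most $\delta$. As her wealth is at least 1, dividing the bundle by $1+\delta$ makes it affordable. Therefore
\begin{equation}\label{eq:dev}
u_i(x_i')\ge V_i^k(p)\big(1-(k+2mB)\Infl_i\big).
\end{equation}

(a) Take $k=m+2B/\alpha$. By Assumption~\ref{ass:floor}, every bundle affordable at $p$ has $\ell_1$ norm at most $k$. So $V_i^k(p)$ equals her best affordable utility $V_i(p)$, which is at most $u_i(k\one)\le k$. By~\eqref{eq:dev} and Theorem~\ref{thm:price},
\begin{equation}\label{eq:chain}
\E[u_i(x_i)]\le\E[V_i(p)]\le\E[u_i(x_i')]+O(\eps_1).
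\end{equation}
Since $u_i(x_i')\ge1$, the claim follows.

(b) Average~\eqref{eq:chain} over the bids, given $u_i$. In a bidding equilibrium $\E[u_i(x_i')]\le\E[u_i(x_i)]$, and so $\E[r_i]=O(\eps_1)$. As $V_i(p)\ge1$, this is the first claim. Increasing $k$ no longer changes $r_i$, so we may let $k\to\infty$ in Lemma~\ref{lem:welfare}. Jensen's inequality then gives the second claim. If $u_i$ is homogeneous, then $p\cdot y_i\ge w_i\,u_i(y_i)/V_i(p)$ for every bundle $y_i$. A feasible allocation costs at most $\sum_iw_i$, and hence
\[
\Eff(x)\ge\frac{\sum_iw_i\,u_i(x_i)/V_i(p)}{\sum_iw_i}\ge1-2B\bar r .
\]

(c) We may suppose that $\eps_0\le1$. If $\|x_i\|_1\le k$, then $r_i=V_i^k(p)-u_i(x_i)$. In any case $r_i$ exceeds this difference by at most $B$. By~\eqref{eq:dev}, Theorem~\ref{thm:price} and the equilibrium condition,
\[
\E[r_i]\le O(k\eps_0)+B\Pr[\|x_i\|_1>k].
\]
At most $2mBN/k$ traders have $\|x_i\|_1>k$, so $\E[\bar r]=O(k\eps_0+1/k)$. Take $k=m+\eps_0^{-1/2}$, and apply Lemma~\ref{lem:welfare} and Jensen's inequality.
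\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:welfare}]
Suppose that $y$ is feasible and that $(1-\mu)u_i(y_i)\ge u_i(x_i)$ for all $i$, where $0<\mu<1$. Let $S$ be the set of traders with $\|y_i\|_1>k$ or $r_i>\mu/2$. Then $|S|/N\le2mB/k+2\bar r/\mu$. For $i\notin S$,
\[
u_i(y_i)\ge\frac{1-\mu/2}{1-\mu}\,V_i^k(p)\ge(1+\mu/2)V_i^k(p).
\]
So $y_i$ is not affordable, and scaling it down to the budget shows that $p\cdot y_i\ge(1+\mu/2)w_i$. Since $\sum_ip\cdot y_i\le\sum_iw_i$, we get $\frac\mu2\sum_iw_i\le\frac32\sum_{i\in S}w_i$. Thus $\mu\le6B|S|/N=O(1/k+\bar r/\mu)$, which implies the bound.
\end{proof}

\paragraph{Comparison with the method of~\cite{CT}}
In the auctions of Cole and Tao, prices fall as supplies rise, so there are few supplies at which a price can jump. Here prices can oscillate with the supply, and need not be a function of it. The bound on the area of the whole graph of reachable prices takes the place of their count of bad supplies. Also, they can trap every Walrasian price vector between the lowest and highest ones, and so their result holds for every selection rule. Our reachable set may have diameter of order 1 for most shocks, which is why the selection is made by index.

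\section{Lower Bounds}\label{sec:lower}

To prove Theorem~\ref{thm:lower} we build a chain of markets. Demand for good $j$ responds only weakly to its own price, so a small change in demand moves that price by a larger amount. Demand for good $j+1$ oscillates with the price of good $j$, and so passes the change along. Normality limits the slope of the oscillation to a constant. Each link then amplifies by a factor of order $1/\sigma$, which turns a change of order $1/N$ into a price movement of order $1/(N\sigma^{m-1})$. Without normality the slope is unlimited.

\subsection{The Economy}

Let $d=m-1\ge2$. Since the distribution of the shock is arbitrary, we may enlarge $\sigma$. We take $\sigma=1$ for part (a), and $\sigma=(c/N)^{1/d}$ for part (b). In both cases $N\sigma\to\infty$. In this section $O(\cdot)$ depends only on $m$. Put
\[
a=\frac1{5m},\quad\beta=4^{1-d},\quad\eta=\frac{a\beta}{20},\quad
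n=\Big\lfloor\frac{N-1}{m+1}\Big\rfloor,\quad A=\frac{N\sigma+1}{n}=O(\sigma),\quad\kappa=\frac{4A}{a}.
\]
Let $\delta_1<\dots<\delta_d$ be the geometric sequence from $\delta_1=\eta/n$ to $\delta_d=4A$. Its ratio is $\Lambda=(4An/\eta)^{1/(d-1)}$.

For $j<d$, let $f_j(v)$ be $\kappa(2a-v)$ truncated to the range $[-4A,4A]$. Let $f_d(v)$ equal $4A$ for $v\le a-\eta$, equal $0$ on $[a,3a]$, and equal $-4A$ for $v\ge3a+\eta$, with linear interpolation in between.

Let $H$ equal $1$ on $[0,\frac12]$, fall linearly to $-1$ on $[\frac12,1]$, and satisfy $H(t+1)=-H(t)$. Draw independent uniform phases $\phi_1,\dots,\phi_{d-1}\in[0,2)$, and set
\[
h_j(v)=\tfrac12\,\delta_{j+1}\,H(\kappa v/\delta_j+\phi_j)\quad(1\le j<d),\qquad h_0=h_d=0 .
\]
Finally, let $g^j(v)=f_j(v)\be_j+h_j(v)\be_{j+1}$ for $1\le j\le d$. Note that $|h_j|\le2A$ and $\|g^j\|_\infty\le4A$.

The manipulating trader $i$ has base endowment $\one+\be_d$ and exposure 0. There are $m$ \emph{groups} of $n$ traders each, also with exposure 0. The remaining traders, of whom there are at least $n$, have base endowment $\one$, bid $\min_jx_j$, and share the shock equally. Their exposures are $O(1)$.

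At every price, each trader will have a \emph{least} demanded bundle, meaning one that is contained in all her demanded bundles. We compute excess demands from these bundles. At positive prices there are no other demanded bundles. We write $z\equiv z'$ when $z-z'$ is a multiple of $\one$. The remaining traders have total excess demand $\equiv-Ns$.

\begin{lemma}\label{lem:realize}
For large $N$, the groups can be given base endowments in $[1,O(1)]^m$ and bids such that, at each $p\in\Delta$, their total excess demand is $\equiv n\sum_{j\le d}g^j(v_j)$ for some numbers $v_j$ with $|v_j-p_j|\le\eta$. In part (b), if $c$ is small enough, these bids can be taken to be normal.
\end{lemma}

Put $\hat s_j=N(s_j-s_m)/n$ for $j<d$, and $\hat s_d=(N(s_d-s_m)+1)/n$. Then $|\hat s_j|\le A$. At a price that is reachable for trader $i$, the residual $y\ge0$ left by the least bundles satisfies $p\cdot y\le2$ and
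\begin{equation}\label{eq:res}
(y_m-y_j)/n=f_j(v_j)+h_{j-1}(v_{j-1})-\hat s_j\qquad(1\le j\le d).
\end{equation}

We first check Assumption~\ref{ass:floor}, recalling that $nA\to\infty$. If $p_j\ge4a$ for some $j\le d$, then the right side of~\eqref{eq:res} is at most $-A$. So $y_j\ge nA$ and $p\cdot y>2$, which is impossible. Hence $p_m>1/5$ and $y_m\le10$. If $p_j\le a/2$ for some $j\le d$, then the right side is at least $A$, so $y_m\ge nA$, which is also impossible. Thus Assumption~\ref{ass:floor} holds with $\alpha=a/2$. In particular, in equilibrium trader $i$ receives exactly the residual.

Her bundles will have the form $t\one+\chi\be_1$ with $0\le\chi\le\eta$. For such a bundle,~\eqref{eq:res} reads
\[
f_j(v_j)+I_j=0,\qquad\text{where}\quad I_1=\chi/n-\hat s_1,\qquad I_j=h_{j-1}(v_{j-1})-\hat s_j\quad(2\le j\le d).
\]
As $|I_j|\le3A$, for $j<d$ this says that $v_j=2a+I_j/\kappa$. So, given the shock and the phases, $\chi$ determines $I_1,v_1,I_2,\dots,I_d$ in turn. Write $I(\chi)$ for the resulting value of $I_d$. The last equation gives
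\begin{equation}\label{eq:last}
|v_d-2a|\le a+\eta,\qquad I(\chi)>0\Rightarrow v_d>3a,\qquad I(\chi)<0\Rightarrow v_d<a .
\end{equation}

\begin{lemma}\label{lem:cascade}
For each shock, $I(0)\ne0$ with probability 1 over the phases, and $I(0)>0>I(\eta)$ with probability at least $\beta$.
\end{lemma}

\subsection{The Manipulation}

We give trader $i$ two possible utilities. Bidding the first leaves the price of good $d$ near $a$ or near $3a$. Bidding the second forces it to be near $2a$ with constant probability, in every equilibrium. The two utilities differ in their aversion to risk, and so no selection can keep both of them truthful.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu=1+2a$, and for $t\ge0$ define
\[
\chi(t)=\min\{\eta,(t-\mu+\eta)^+\},\quad C(t)=t+\chi(t),\quad
Y(t)=t-\tfrac12(t-\mu)^+,\quad W(t)=\tfrac14(\mu-|t-\mu|).
\]
The two utilities are
\[
u^0(x)=(Y+W)\big(\min_jx_j\big),\qquad u^1(x)=Y\big(\min\{C^{-1}(x_1),x_2,\dots,x_m\}\big).
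\]
The function $Y+W$ has slopes $\frac54$ and then $\frac14$, while $Y$ and $Y\circ C^{-1}$ both have slopes $1$ and then $\frac12$. All three vanish at 0. So $u^0$ and $u^1$ are concave and nonnegative. Their least demanded bundles are $t\one$ and $t\one+\chi(t)\be_1$ respectively, with $t$ increasing in wealth, so both are normal.

Let $t^0$ and $t^1$ be the values of $t$ that trader $i$ obtains by bidding $u^0$ and $u^1$. Her wealth is $1+p_d$, so in either case
\[
|(t-\mu)-(v_d-2a)|\le2\eta .
\]
By~\eqref{eq:last} and Lemma~\ref{lem:cascade}, $|t^0-\mu|\ge a-2\eta$ almost surely. Also, $|t^1-\mu|\le a+3\eta$ always.

Suppose that $I(0)>0>I(\eta)$, and that she bids $u^1$. If $t^1\le\mu-\eta$, then $\chi=0$, so $v_d>3a$ and $t^1>\mu$, a contradiction. If $t^1\ge\mu$, then $\chi=\eta$, so $v_d<a$ and $t^1<\mu$, again a contradiction. Hence $|t^1-\mu|\le\eta$, whichever equilibrium is selected. Taking expectations over the phases, the shock and the mechanism,
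\[
\E|t^0-\mu|-\E|t^1-\mu|\ge(a-2\eta)-\big((1-\beta)a+3\eta\big)=15\eta .
\]

A trader with utility $u^0$ who bids $u^1$ gains $\E[(Y+W)(t^1)]-\E[(Y+W)(t^0)]$. A trader with utility $u^1$ who bids $u^0$ gains at least $\E[Y(t^0)]-\eta-\E[Y(t^1)]$. The sum of the two gains is at least
\[
\E[W(t^1)]-\E[W(t^0)]-\eta\ge\tfrac{15}{4}\eta-\eta>2\eta .
\]
So for some fixed phases, one of the two gains exceeds $\eta$. Her truthful utility is at most 3, and so the ratio is at least $1+\eta/3$. It suffices to choose $c\le\eta/3$ small enough for Lemma~\ref{lem:realize}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
Let $\chi=0$. Each $v_j$ with $j<d$ depends only on the shock and on $\phi_1,\dots,\phi_{j-1}$. So the arguments $\kappa v_j/\delta_j+\phi_j$ are independent and uniform modulo 2. The equation $I(0)=0$ requires the last value of $H$ to equal $\hat s_d/(2A)\in[-\frac12,\frac12]$, which has probability 0.

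With probability $4^{1-d}=\beta$, all $d-1$ values of $H$ equal 1. In this event, raise $\chi$ to $\eta$. This changes $I_1$ by $\delta_1$. If $j<d$ and $I_j$ changes by $\pm\delta_j$, then $v_j$ changes by $\pm\delta_j/\kappa$, and the $j$th argument changes by $\pm1$. The $j$th value of $H$ becomes $-1$, so $I_{j+1}$ changes by $-\delta_{j+1}$. By induction, $I(0)=2A-\hat s_d>0$ and $I(\eta)=-2A-\hat s_d<0$.
\end{proof}

\subsection{Realizing the Demands}

For part (a) we use the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:debreu}
Let $q\in\R^m$, let $\lambda:\Delta\to(0,\infty)$ be Lipschitz, and put
\[
z(p)=\lambda(p)\big[q-p-(p\cdot(q-p))\one\big].
\]
If $\omega+z(p)\ge0$ on $\Delta$, then there is a concave bid whose least demanded bundle at prices $p$ and wealth $p\cdot\omega$ is $\omega+z(p)$, for every $p\in\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
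For part (a), let $v_j=p_j$ and $G(p)=\sum_{j\le d}g^j(p_j)$. The map $G$ is Lipschitz, and $\|G\|_\infty\le6A$. Put $\Gamma=4m(6A+1)=O(1)$, and
\[
(\lambda_1(p),\dots,\lambda_m(p))=\frac{\one}{m}+\frac{\Pi(G(p)+p)}{\Gamma}.
\]
These weights are at least $1/(2m)$ and sum to 1. For group $j$, apply Lemma~\ref{lem:debreu} with weight $\lambda_j$, with $q=\Gamma\be_j$, and with $\omega=2\Gamma\one$. This endowment suffices because $\|z(p)\|_\infty\le2\Gamma$. The total excess demand of the groups is
\[
\equiv n\sum_j\lambda_j(p)(\Gamma\be_j-p)\equiv n\,G(p).
\]

For part (b), we have $A\to0$. So for large $N$, $4A\le\eta/2$, and each $f_j$ has Lipschitz constant at most $4A/\eta\le\frac12$. Each $h_j$ has Lipschitz constant at most
\[
2\Lambda\kappa=\frac8a\Big(\frac{4nA^d}{\eta}\Big)^{1/(d-1)} .
\]
Since $nA^d=O(N\sigma^d)=O(c)$, this is also at most $\frac12$ when $c$ is small.

Put $g^m=0$, and for $1\le j\le m$ let $C^j(v)=(1+v)\one+g^j(v)$. Every coordinate $C_l^j$ is an increasing bijection of $\R$. Give group $j$ the base endowment $\one+\be_j$ and the bid
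\[
b(x)=\min_l\,(C_l^j)^{-1}(x_l).
\]
Its upper level sets are the orthants $\{x\ge C^j(v)^+\}$, where the positive part is taken coordinatewise. So it is indeed a bid, and its least demanded bundle is $C^j(v)^+$ for the largest affordable $v$. This bundle is nondecreasing in wealth, and hence the bid is normal.

At wealth $1+p_j$, let $v_j$ be the solution of $v_j+p\cdot g^j(v_j)=p_j$. Then $|v_j-p_j|\le4A\le\eta$, and $C^j(v_j)$ is positive and exhausts the budget. It is therefore the least demanded bundle, and the excess demand is $v_j\one+g^j(v_j)-\be_j$. Since $\sum_j\be_j=\one$, summing over the groups gives the claim.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof from Section~\ref{sec:results}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Write $p=(v,1-v)$, and let $Z$ be the truncated excess demand of Section~\ref{sec:mech}. Bisect the interval $[0,1]$ repeatedly. Keep the right half if at the midpoint some $z\in Z(p)$ has $z_1\ge0$, and keep the left half otherwise. The mechanism selects the limiting price vector $p^*$.

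Recall that $p\cdot z\le0$ for all $z\in Z(p)$. So at every left endpoint, including $v=0$, some $z\in Z(p)$ has $z_2\le0$. At every right endpoint, including $v=1$, some $z\in Z(p)$ has $z_1\le0$. By upper semicontinuity, the closed sets $\{z_1\le0\}$ and $\{z_2\le0\}$ both meet the convex set $Z(p^*)$. They also cover it, so they have a common point in it. As in Lemma~\ref{lem:mech}, this point yields a Walrasian equilibrium.

Fix $v\in(0,1)$. At this price the other traders' demands depend on the shock only through $t=p\cdot s\in[0,\sigma]$, and trader $i$'s demand for good 1 lies in $[0,2B/v]$. So her bid can affect the test at $v$ only if $s_1$ lies in an interval of length $2B/(Nv)$ determined by $t$. The map $s\mapsto(s_1,t)$ has Jacobian $1-v$. The probability of this event is therefore at most
\[
\frac{B}{\sigma^2}\cdot\frac{\sigma}{1-v}\cdot\frac{2B}{Nv}=\frac{2B^2}{L\,v(1-v)} .
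\]
Summing over the multiples of $2^{-\ell}$ in $(0,1)$, she can affect a test at step $\ell$ with probability $O(\ell2^\ell/L)$. If $\ell$ is the first such step, then $\Infl_i\le2^{1-\ell}$. Summing over $\ell\le\lceil\log_2L\rceil$, and adding $1/L$ for the later steps, gives $\E[\Infl_i]=O(\log^2L/L)$.

The proof of Theorem~\ref{thm:poa} uses normality and the choice of mechanism only through the bound on $\E[\Infl_i]$. The second statement follows.
\end{proof}

\subsection{Proof from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:debreu}]
Let $\psi(p)=|p-q|^2/2$, and choose $M>2(\operatorname{Lip}(\lambda)/\min\lambda)^2$. Define
\[
\ell_{p}(x)=e^{-M\psi(p)}\Big(\frac{p\cdot(x-\omega)}{\lambda(p)}-\frac1M\Big),\qquad b(x)=\min_{p\in\Delta}\ell_p(x).
\]
The functions $\ell_p$ form a compact family of nondecreasing affine functions, whose slopes in the direction $\one$ are bounded away from zero. So $b$ is a concave bid.

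Fix $p$, and let $x=\omega+z(p)$. This bundle costs exactly $p\cdot\omega$. For $p'\in\Delta$, put
\[
r=\lambda(p)/\lambda(p'),\qquad D=\psi(p)-\psi(p').
\]
Then $p'\cdot z(p)=\lambda(p)\,(p'-p)\cdot(q-p)=\lambda(p)\big(D+|p-p'|^2/2\big)$. Consequently,
\[
e^{M\psi(p')}\big(\ell_{p'}(x)-\ell_p(x)\big)=\frac r2|p-p'|^2+rD+\frac{e^{-MD}-1}{M}.
\]
The minimum of the last two terms over all real $D$ is $(r-1-r\ln r)/M$, which is at least $-(r-1)^2/M$. By the choice of $M$, $(r-1)^2/M\le\frac r2|p-p'|^2$. Thus $\ell_{p'}(x)\ge\ell_p(x)$, and so $b(x)=\ell_p(x)$. Every affordable $x'$ satisfies $b(x')\le\ell_p(x')\le\ell_p(x)$. Hence $x$ is demanded.

Suppose that $x'$ is demanded too. Then both of the last inequalities are equalities. So $p\cdot(x'-\omega)=0$, and $p$ minimizes the function $p'\mapsto\ell_{p'}(x')$ on $\Delta$. Because $p\cdot(x'-\omega)=0$ and $\lambda$ is continuous, this function has a one-sided derivative at $p$ in the direction $\be_j-p$, equal to
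\[
e^{-M\psi(p)}\Big(\frac{x_j'-\omega_j}{\lambda(p)}+(p-q)\cdot(\be_j-p)\Big)=\frac{e^{-M\psi(p)}}{\lambda(p)}\,(x_j'-x_j).
\]
This derivative is nonnegative for every $j$. Therefore $x'\ge x$.
\end{proof}

\end{document}
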